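\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,braket}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\nq}{n^{\mathrm{q}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{result}[thm]{Result}

\begin{document}

\title[Quantum Query Complexity of Korobov Approximation]{The Quantum Query Complexity of Approximating Korobov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many times a quantum circuit must evaluate an unknown $d$-variate Korobov function in order to approximate it in $L^2$. For classical algorithms the answer is governed by the number of frequencies in a hyperbolic cross. We show that for quantum algorithms it is governed by the \emph{density} of the cross: the largest number of frequencies per variable supported by a set of variables. For periodic Korobov spaces of smoothness $r>1/2$ with product, bounded-order or geometrically decaying weights, our upper and lower bounds agree up to logarithmic factors and an arbitrarily small fixed relative change in the accuracy. The lower bound holds for any number of qubits. It follows that quantum queries do not improve the dimension-independent rate for product weights, which determines the query exponent left open by Novak, Sloan and Wo\'zniakowski. For weights of bounded order, they can give a better rate than every classical method based on linear measurements. For the sparse grid space $X^{2,2}([0,1]^d)$, they save exactly one power of $d$ at each fixed relative accuracy below $1/4$ that is not a power of $1/4$. All bounds count queries rather than gates.
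\end{abstract}
\maketitle

\section{Introduction}\label{intro}

High-dimensional approximation is one of the tasks in scientific computing for which a quantum advantage is most hoped for. Korobov spaces are a natural place to test this hope. Their elements have bounded mixed derivatives, and classical methods based on sparse grids and hyperbolic crosses approximate them with a well understood efficiency \cite{BG}.

Aftab and Yang \cite{AY} constructed quantum circuits that output the sparse grid approximation of a Korobov function, and they bounded the width and depth of these circuits. Their construction starts from the sparse grid coefficients. The number of function evaluations needed to build the circuit is therefore that of the classical method. They name the amount of data as one of the factors that a full assessment of quantum approximation has to include.

This leaves a basic question. If a quantum circuit can evaluate the function in superposition, can it find an approximation with fewer evaluations than every classical method, and if so, how many fewer? Novak, Sloan and Wo\'zniakowski \cite{NSW} studied this problem for weighted Korobov spaces. They proved upper bounds, gave no quantum lower bound, and left open whether their bounds could be improved. In this work we answer the question for the $L^2$ norm by a combinatorial formula.

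\subsection{Summary of Results}

A weighted Korobov space has a smoothness $r>1/2$ and a weight $\gamma_u\in[0,1]$ for each set $u$ of variables. Its hyperbolic cross $\Lambda_\epsilon\subseteq\Z^d$ consists of the frequencies that matter at accuracy $\epsilon$. Precise definitions are in Section~\ref{function-theory}. The classical complexity is governed by $|\Lambda_\epsilon|$, even for algorithms that make adaptive, randomized, arbitrary linear measurements. We define the \emph{density} of the cross by
\begin{equation}\label{eq:density}
\rho_\epsilon=\max_{\emptyset\ne S\subseteq\{1,\dots,d\}}
\frac{\#\{\bk\in\Lambda_\epsilon\setminus\{\bm 0\}:\ \supp\bk\subseteq S\}}{|S|}.
\end{equation}

\begin{result}
(Informal version of Theorem~\ref{thm:main}) Fix $\delta\in(0,1)$ and let $\epsilon\le1/2$. Suppose that the weights are of product form, have bounded order, or decay geometrically in $|u|$. Up to factors polylogarithmic in $|\Lambda_\epsilon|/\epsilon$, an $L^2$ error of $(1+\delta)\epsilon$ can be reached with $1+\rho_\epsilon$ quantum queries, and an $L^2$ error of $(1-\delta)\epsilon$ requires $\rho_\epsilon$ quantum queries.
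\end{result}

The formula decides when the convergence rate improves. Let $1\ge\gamma_1\ge\gamma_2\ge\dots>0$, and put $p_\gamma=\inf\{p>0:\sum_j\gamma_j^p<\infty\}$.

\begin{result}
(Informal version of Corollary~\ref{cor:rates}) Let $\gamma_u=\prod_{j\in u}\gamma_j$ for $|u|\le\kappa$ and $\gamma_u=0$ otherwise, where $1\le\kappa\le\infty$. If $p_\gamma<\infty$, the best exponents of $1/\epsilon$ in bounds independent of $d$ are
\[
\max\Big\{\frac1r,\ p_\gamma\Big\}\quad\text{(classical)},\qquad
\max\Big\{\frac1r,\ \Big(1-\frac1\kappa\Big)p_\gamma\Big\}\quad\text{(quantum)}.
\]
If $\kappa=p_\gamma=\infty$, no polynomial in $d$ and $1/\epsilon$ bounds the number of quantum queries.
\end{result}

The case $\kappa=\infty$ is the setting of \cite{NSW}. There the quantum and classical exponents coincide, and the sufficient condition for quantum tractability found in \cite{NSW} is also necessary. For pairwise interactions with $r=2$ and $\gamma_j=1/j$, on the other hand, the exponent drops from $1$ to $1/2$. For the space studied in \cite{AY} we obtain bounds without logarithmic factors.

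\begin{result}
(Informal version of Theorem~\ref{thm:X}) Fix an integer $\kappa\ge1$ and a relative $L^2$ accuracy $\epsilon\in(4^{-\kappa-1},4^{-\kappa})$. As $d\to\infty$, approximation in $X^{2,2}([0,1]^d)$ takes $\Theta(d^{\kappa})$ randomized classical evaluations and $\Theta(d^{\kappa-1})$ quantum queries.
\end{result}

The work has three main components.
\begin{enumerate}
\item[(i)] We prove a lower bound that does not depend on the number of qubits. One sufficiently precise function value can carry arbitrarily many bits, so counting arguments do not apply directly. We use an uncertainty principle in the space of coefficients instead.
\item[(ii)] We give an algorithm that estimates Fourier coefficients for many variables at once. It uses finite differences and needs no differentiability.
\item[(iii)] We apply the lower bound outside Hilbert spaces. For bounded, Lipschitz, translation-invariant, symmetric convex classes and $L^p$ error with fixed $p<\infty$, quantum queries save at most a polynomial factor over random samples (Theorem~\ref{thm:general}). Uniform approximation of functions with all derivatives bounded by one, to error $1/16$, needs exponentially many quantum queries (Corollary~\ref{cor:curse}).
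\end{enumerate}

\subsection{Related Works}

\subsubsection{Approximation Theory Literature}
Novak \cite{Nov} showed that randomization gives essentially no gain for approximation from linear measurements in Hilbert spaces. For $L^2$ approximation, randomly chosen function values are essentially as good as arbitrary linear measurements \cite{WW,Kr,DC}. We borrow from \cite{WW,Kr} the device of repeatedly estimating the coefficients of a residual. The curse of dimensionality for uniform approximation of smooth functions is due to Novak and Wo\'zniakowski \cite{NW}, and it was extended to randomized algorithms by Kunsch \cite{Ku}. We use the polynomial subspace from \cite{NW}.

\subsubsection{Quantum Computing Literature}
Circuits that represent a known function are constructed in \cite{AY,Yu,TZS}, among other works. The query model for numerical problems is due to Heinrich \cite{H02}, who also studied Sobolev embeddings \cite{H04,H26}. Integration under mixed smoothness is treated in \cite{KU}. Those results concern a fixed dimension. The closest work for growing dimension is \cite{NSW}. For product weights it gives an algorithm with about $\epsilon^{-1-3p/2}$ queries, where $p=\max\{1/r,p_\gamma\}$. The later classical algorithms of \cite{WW,Kr} reach the exponent $p$, so our contribution for these weights is the lower bound.

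A saving by a factor of $d$ is familiar for exact algebraic problems. It appears in the algorithm of Bernstein and Vazirani \cite{BV} and in Jordan's gradient algorithm \cite{Jor}. Montanaro \cite{Mon} showed that multilinear polynomials of degree $\kappa$ over a finite field are learned with $\Theta(d^{\kappa-1})$ queries. Chen, Childs and Hung \cite{CCH} gave interpolation algorithms over finite fields, $\R$ and $\mathbb C$, and they proved optimality over finite fields. The secant varieties in their analysis also underlie Lemma~\ref{lem:uncertainty}. Theorem~\ref{thm:general} is in the spirit of the results of Servedio and Gortler \cite{SG} for Boolean concept classes.

Several of our tools have been used elsewhere. The uncertainty principle is a large sieve inequality of the kind proved by Donoho and Logan \cite{DL}. Lemma~\ref{lem:cover} combines Warren's theorem \cite{War} with random hyperplane tessellations \cite{PV}; related covering bounds are in \cite{ZK}. Our algorithm isolates variables by color coding \cite{AYZ}. Colorings are also used to run phase measurements in parallel in Hamiltonian learning \cite{HTFS}.

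\subsection{Organization}
Section~\ref{prelims} defines the function classes and the query model. Section~\ref{main} develops the lower bound and the algorithm, and then applies them to Korobov spaces and to other classes. Section~\ref{conclusion} lists open problems.

\section{Preliminaries}\label{prelims}

\subsection{Notation}
We write $[d]=\{1,\dots,d\}$ and $\supp\bk=\{j:k_j\ne0\}$. Input functions are real-valued and continuous. The $L^p$ norm is $\|\cdot\|_p$, the Euclidean norm is $|\cdot|$, and $\log$ is the natural logarithm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Subscripts on them indicate a dependence on parameters.

\subsection{Function Theory}\label{function-theory}

\subsubsection{Weighted Korobov Spaces}
Let $\phi_0=1$, and for $m\ge1$ let $\phi_m(x)=\sqrt2\cos(2\pi mx)$ and $\phi_{-m}(x)=\sqrt2\sin(2\pi mx)$. The products $\phi_{\bk}(\bx)=\prod_j\phi_{k_j}(x_j)$, $\bk\in\Z^d$, form an orthonormal basis of $L^2([0,1]^d)$. We write $f_{\bk}=\langle f,\phi_{\bk}\rangle$ and $P_\Gamma f=\sum_{\bk\in\Gamma}f_{\bk}\phi_{\bk}$. A finite set $\Gamma\subseteq\Z^d$ is \emph{sign-symmetric} if it is invariant under changing the sign of any coordinate. Since $\phi_m^2+\phi_{-m}^2=2$, such a set satisfies
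\begin{equation}\label{eq:christoffel}
\sum_{\bk\in\Gamma}\phi_{\bk}(\bx)^2=|\Gamma|\qquad\text{for all }\bx.
\end{equation}

Fix $r>1/2$ and weights $\gamma_u\in[0,1]$ for $u\subseteq[d]$, with $\gamma_\emptyset=1$. The unit ball of the weighted Korobov space is
\[
F_{r,\gamma}=\Big\{\sum_{\bk}a_{\bk}\sigma_{\bk}\phi_{\bk}:\ \sum_{\bk}a_{\bk}^2\le1\Big\},
\qquad
\sigma_{\bk}=\gamma_{\supp\bk}\prod_{j\in\supp\bk}|k_j|^{-r}.
\]
It is compact in the uniform norm, because $\sum_{\bk}\sigma_{\bk}^2<\infty$. For $\epsilon\in(0,1)$ put
\[
\Lambda_\epsilon=\{\bk:\sigma_{\bk}>\epsilon\},\qquad N_\epsilon=|\Lambda_\epsilon|,
\]
and let $\rho_\epsilon$ be as in \eqref{eq:density}. The \emph{effective order} $\omega_\epsilon$ is the least positive integer that is at least $|u|\min\{1,\gamma_u^2/\epsilon^2\}$ for every $u$. Thus $\omega_\epsilon\le d$, and
\begin{equation}\label{eq:order}
|\supp\bk|\le\omega_\epsilon\quad(\bk\in\Lambda_\epsilon),\qquad
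|\supp\bk|\,\sigma_{\bk}^2\le\omega_\epsilon\epsilon^2\quad(\bk\notin\Lambda_\epsilon).
\end{equation}
Given $1\ge\gamma_1\ge\gamma_2\ge\dots>0$ and $\kappa\in\{1,2,\dots,\infty\}$, the \emph{product weights of order $\kappa$} are $\gamma_u=\prod_{j\in u}\gamma_j$ for $|u|\le\kappa$ and $\gamma_u=0$ otherwise. For $\kappa=\infty$ this gives the real-valued version of the spaces in \cite{NSW}, whose parameters are our $2r$ and $\gamma_j^2$.

\begin{remark}\label{rem:order}
The effective order is at most logarithmic in the following cases.
\begin{enumerate}
\item[(i)] If $\gamma_u=0$ for $|u|>\kappa\ge1$, then $\omega_\epsilon\le\kappa$.
\item[(ii)] If $\gamma_u\le A\vartheta^{|u|}$ with $\vartheta<1$, then $\omega_\epsilon\le C_{A,\vartheta}\log(2/\epsilon)$.
\item[(iii)] For product weights of any order and $\epsilon\le1/2$, we have $\omega_\epsilon\le2+2\log_3N_\epsilon$.
\end{enumerate}
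The first two follow directly from the definition. For (iii), let $b_t=\gamma_{[t]}$ for $t\le d$ and $b_t=0$ for $t>d$. This sequence is nonincreasing and submultiplicative, and $\gamma_u\le b_{|u|}$. Let $t_0$ be the first index with $b_{t_0}\le\epsilon$. Then $N_\epsilon\ge3^{t_0-1}$. For $i\ge1$ and $it_0\le t<(i+1)t_0$ we have $tb_t^2/\epsilon^2\le(i+1)4^{1-i}t_0\le2t_0$. Hence $\omega_\epsilon\le2t_0$.
\end{remark}

\subsubsection{Zero Boundary Values}
The space $X^{2,2}([0,1]^d)$ of \cite{BG,AY} consists of the functions that vanish on the boundary and satisfy $D^{\bk}f\in L^2$ for $\|\bk\|_\infty\le2$. Let $U_m$ be the Chebyshev polynomial of the second kind. For $\bk\in\Z_{\ge0}^d$ put
\[
\Psi(\bx)=\prod_{j=1}^d\sqrt2\sin(\pi x_j),\qquad U_{\bk}(\bx)=\prod_{j=1}^dU_{k_j}(\cos\pi x_j).
\]
The functions $\Psi U_{\bk}=\prod_j\sqrt2\sin((k_j+1)\pi x_j)$ form an orthonormal basis. Integration by parts shows that the ball $X_d=\{f\in X^{2,2}:\|\partial_1^2\cdots\partial_d^2f\|_2\le\pi^{2d}\}$ is
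\begin{equation}\label{eq:Xd}
X_d=\Big\{\Psi\sum_{\bk}c_{\bk}U_{\bk}:\ \sum_{\bk}c_{\bk}^2\prod_j(k_j+1)^4\le1\Big\}.
\end{equation}
The radius is chosen so that $\sup_{f\in X_d}\|f\|_2=1$. Errors on $X_d$ are therefore relative to the error of the zero algorithm.

\subsubsection{Classical Complexity}
Deterministic algorithms need exactly $N_\epsilon$ linear measurements to reach error $\epsilon$ on $F_{r,\gamma}$ \cite{NSW}. Randomized algorithms need at most $CN_{\epsilon/C}$ function values \cite{DC}. They also need at least $\delta N_\epsilon/8$ linear measurements to reach error $(1-\delta)\epsilon$. This follows from a standard variant of the bound in \cite{Nov}, which we prove for our error criterion.

\begin{prop}\label{prop:classical}
Let $V\subseteq L^2$ have dimension $N\ge1$, and let $\delta\in(0,1)$. Suppose that a randomized algorithm makes $n$ adaptive linear measurements and, for each $f\in V$ with $\|f\|_2\le1$, has error at most $1-\delta$ with probability at least $3/4$. Then $n\ge\delta N/8$.
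\end{prop}

\begin{proof}
Two opposite unit vectors show that $n\ge1$. Suppose that $n<\delta N/8$, so that $N>8/\delta$. Fix the randomness of the algorithm and draw $f$ uniformly from the ball. We may assume that the measurements are orthonormal. By rotation invariance the vector $y$ of results satisfies $\E|y|^2\le n/N$. Hence $|y|^2>\delta/2$ has probability less than $1/4$. Given any other $y$, the unmeasured part of $f$ is uniform in a ball of dimension at least $N/2$ and radius at least $1-\delta/2$. The algorithm then succeeds with probability at most $(1-\delta/2)^{N/2}\le e^{-2}$. This is a contradiction, since $1/4+e^{-2}<3/4$.
\end{proof}

\subsubsection{Spaces of Polynomials}
Let $s,D\ge1$. A finite-dimensional space $V$ of continuous functions on $[0,1]^d$ has \emph{type $(s,D)$} if there is a map $\iota:[0,1]^d\to\R^s$ such that every element of $V$ is a polynomial in $\iota(\bx)$ of total degree at most $D$. We will use the following bound on sign patterns.

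\begin{prop}\label{prop:warren}
(\cite[Theorem 3]{War}) If $h\ge m$, then $h$ real polynomials of degree at most $D$ in $m$ variables realize at most $(4eDh/m)^m$ sign vectors in $\{-1,1\}^h$.
\end{prop}

\subsection{Quantum Computing}\label{model}
A \emph{query} is specified by finitely many points $\bx_i\in[0,1]^d$ and Borel maps $O_i$ from $\R$ to the unitary group of a finite-dimensional work space. On input $f$ it acts as
\[
O_f=\sum_i\ket{i}\bra{i}\otimes O_i(f(\bx_i)).
\]
An \emph{$n$-query circuit} prepares $W_nO_fW_{n-1}\cdots W_1O_fW_0\ket{0}$, where the unitaries $W_t$ do not depend on $f$. It then measures in the computational basis and returns a function $h_y$ determined by the outcome $y$. An \emph{$n$-query algorithm} draws a random seed and runs an $n$-query circuit that depends measurably on the seed. The number of qubits is not restricted. Intermediate measurements and adaptive choices are covered, because measurements can be deferred and earlier outcomes can be included in the index $i$.

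An algorithm has \emph{error $\epsilon$ on $F$ in $L^p$} if, for each $f\in F$, its output $h$ satisfies $\|f-h\|_p\le\epsilon$ with probability at least $3/4$. We write $\nq(F,\epsilon)$ for the least number of queries that gives error $\epsilon$ in $L^2$.

Heinrich's binary query \cite{H02}, with a Borel encoding of the values, is the case where $O_i(t)$ adds the encoding of $t$ to a register. Random seeds were added to that model in \cite{Woz}. A \emph{phase query} is the case $O_i(t)=e^{\mathrm i\lambda_it}$. Our lower bounds hold for all queries of the above form. Our algorithms use only phase queries and binary queries.

\begin{remark}
The algorithms below can be run in the model of \cite{H02} with twice as many queries. A phase query is simulated to any precision by two binary queries. The classes $F_{r,\gamma}$ and $X_d$ are compact in the uniform norm. Rounding the argument and the value of $f$ therefore changes the error and the success probability as little as we wish, and our proofs leave room in both. After rounding there are finitely many inputs. By the law of large numbers finitely many seeds then suffice, and they can be drawn by measuring extra qubits.
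\end{remark}

\subsection{Quantum Algorithms}
We need one known subroutine, and only for the class $X_d$.

\begin{prop}\label{prop:jordan}
(\cite{Jor}) Let $\mathcal G$ be a family of $C^1$ functions on $(0,1)^d$ whose gradients are uniformly bounded and equicontinuous on compact subsets. Given $\bx\in(0,1)^d$ and $\eta>0$, one phase query to $g\in\mathcal G$ gives $\nabla g(\bx)$ to within $\eta$ with probability at least $1-\eta$.
\end{prop}

We recall the reason. Let $G$ bound the gradients at $\bx$. Apply the phase $\exp(\mathrm i g(\bx+h\bz)/(hG))$ to the uniform superposition over $\bz\in\{0,\dots,Z-1\}^d$. As $h\to0$, the state tends, up to a global phase and uniformly in $g$, to a product of plane waves with frequencies $\partial_jg(\bx)/G$. For large $Z$, a measurement in the Fourier basis determines these frequencies. The parameters can be chosen uniformly for $\bx$ in a compact set.

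\section{Main Results}\label{main}

Section~\ref{lower} proves lower bounds for spaces of polynomials, and Section~\ref{parallel} constructs the basic algorithm. Section~\ref{korobov} combines them for Korobov spaces. Section~\ref{other} treats other classes.

\subsection{Lower Bounds for Spaces of Polynomials}\label{lower}

We regard the amplitudes of a circuit as functions of the coefficients of its input. Their Fourier transforms turn out to be supported on the image of a polynomial map with few variables. We first show that such an image is thin at every location and scale.

\begin{lem}\label{lem:cover}
Let $m,D\ge1$ and $\delta\in(0,1]$. Let $\mathcal P:\R^m\to\R^N$ be a polynomial map of degree at most $D+1$. The part of $\mathcal P(\R^m)$ in any Euclidean ball of radius $R$ can be covered by at most $(400D/\delta)^{2m}$ balls of radius $\delta R$.
\end{lem}

\begin{proof}
We may assume that the ball is the unit ball. It suffices to bound the size $M$ of a finite $\delta$-separated set of points of $\mathcal P(\R^m)$ in it. We may also assume that $t:=(\log M)/m\ge1$.

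If $\xi,\xi'$ are two of the points, the angle between $(\xi,1)$ and $(\xi',1)$ in $\R^{N+1}$ has sine at least $|\xi-\xi'|/2\ge\delta/2$. A uniformly random hyperplane through the origin separates these two vectors with probability at least $\delta/(2\pi)$. Take $h=\lceil4\pi\delta^{-1}\log M\rceil$ independent hyperplanes. A given pair is separated by none of them with probability at most $M^{-2}$. Hence there are $h$ affine functions on $\R^N$ that give the $M$ points distinct sign vectors in $\{-1,1\}^h$.

Compose these functions with $\mathcal P$. Since $m\le h\le14tm/\delta$, Proposition~\ref{prop:warren} gives
\[
e^t=M^{1/m}\le4e(D+1)\cdot14t/\delta\le400Dt/\delta.
\]
Because $t\le e^{t/2}$, we obtain $e^{t/2}\le400D/\delta$.
\end{proof}

Let $Q=[-1,1]^N$ and $w(a)=\prod_{j=1}^N\sin(a_j)/a_j$. The Fourier transform of $w$ is supported in $Q$, and $\|w\|_2^2=\pi^N$. We also use that a Euclidean ball of radius $\sqrt N$ in $\R^N$ has volume at most $(2\pi e)^{N/2}\le5^N$.

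\begin{lem}\label{lem:uncertainty}
Let $V$ have type $(s,D)$, and let $a\mapsto f_a$ be a linear isomorphism from $\R^N$ to $V$. Consider an $n$-query circuit with $n\ge1$, and let $\psi_y(a)$ be the amplitude of the outcome $y$ on input $f_a$. There is a probability vector $(p_y)$ such that, for all $y$, $b\in\R^N$ and $\eta\in(0,1]$,
\begin{equation}\label{eq:uncertainty}
\int_{\R^N}|\psi_y(a)|^2\,w(a)^2\,w\Big(\frac{a-b}{\eta}\Big)^2da\le(\pi\eta)^N\,T\,p_y.
\end{equation}
Here $m=n(s+1)$ and
\[
T=\min\big\{5^N(800D/\eta)^{2m},\ e\,(800N^{3/2}D/\eta)^{2m}\big\}.
\]
\end{lem}

\begin{proof}
Put $p_y=\pi^{-N}\|w\psi_y\|_2^2$. These numbers sum to one, because $\sum_y|\psi_y(a)|^2=1$ for every $a$.

(i) \emph{The spectrum.} Write $f_a(\bx)=\langle a,\Phi(\bx)\rangle$. Expanding each query over its index writes $\psi_y$ as a finite sum. Each term is a bounded Borel function of $n$ values $f_a(\bx_{i_1}),\dots,f_a(\bx_{i_n})$. The term therefore depends only on the projection of $a$ onto
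\[
E=\operatorname{span}\{\Phi(\bx_{i_1}),\dots,\Phi(\bx_{i_n})\}.
\]
Such a function is an almost everywhere limit of uniformly bounded trigonometric sums with frequencies in $E$. For example, one can take Fej\'er means on growing cubes in $E$. By dominated convergence in $L^2$, its product with $w$ has Fourier transform supported in $E+Q$. Thus $\widehat{w\psi_y}$ is supported in $\Sigma+Q$, where $\Sigma$ is the finite union of the spaces $E$.

Every point of $\Sigma$ has the form $\sum_{t\le n}c_t\Phi(\bx_t)$. This is a polynomial of degree at most $D+1$ in the $m$ real variables $(c_t,\iota(\bx_t))_{t\le n}$. Hence Lemma~\ref{lem:cover} applies to $\Sigma$.

(ii) \emph{A local volume bound.} Let
\[
\tau=\sup_z\vol\big((\Sigma+Q)\cap(z+\eta^{-1}Q)\big).
\]
Only points of $\Sigma$ within distance $2\sqrt N/\eta$ of $z$ contribute to this intersection. Cover them by at most $(800D/\eta)^{2m}$ balls of radius $\sqrt N$. The sum of such a ball and $Q$ lies in a ball of radius $2\sqrt N$, so it has volume at most $10^N$. Alternatively, cover them by at most $(800N^{3/2}D/\eta)^{2m}$ balls of radius $1/N$. The sum of such a ball and $Q$ has volume at most $2^N(1+1/N)^N\le e2^N$. It follows that $\tau\le2^NT$.

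(iii) \emph{The large sieve.} Put $g=w\psi_y$ and $v=w((\cdot-b)/\eta)$. Then $\hat v$ is supported in $\eta^{-1}Q$, and $\|v\|_2^2=(\pi\eta)^N$. We use the unitary Fourier transform, so $\widehat{vg}=(2\pi)^{-N/2}\hat v*\hat g$. The Cauchy--Schwarz inequality gives
\[
|\hat v*\hat g(z)|^2\le\tau\int|\hat v(z-\xi)|^2|\hat g(\xi)|^2\,d\xi.
\]
Integrating over $z$, we find
\[
\|vg\|_2^2\le(2\pi)^{-N}\tau\,(\pi\eta)^N\pi^Np_y\le(\pi\eta)^NTp_y.\qedhere
\]
\end{proof}

The first bound on $T$ yields the lower bound that we need for Korobov spaces.

\begin{prop}\label{prop:ball}
Let $V$ have type $(s,D)$ and dimension $N\ge1$. Let $R>0$ and $\delta\in(0,1)$. If an $n$-query algorithm has $L^2$ error $(1-\delta)R$ on $\{f\in V:\|f\|_2\le R\}$, then
\[
n\ge\frac{c\,\delta N}{s\log(2D)}.
\]
\end{prop}

\begin{proof}
Two opposite inputs of norm $R$ show that $n\ge1$. After an orthogonal projection, all outputs lie in $V$.

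We first reduce the error. Start with $h_0=0$. At step $i\ge0$, run the algorithm on $(1-\delta)^{-i}(f-h_i)$, and add $(1-\delta)^i$ times its output to $h_i$ to obtain $h_{i+1}$. A query to the rescaled residual is a query to $f$ in the sense of Section~\ref{model}. Put $t=\lceil6/\delta\rceil$ and $\eta=1/256$. After $t$ steps we have used $tn$ queries. With probability at least $(3/4)^t$ every step succeeds, and then $\|f-h_t\|_2\le e^{-6}R\le\eta R$.

Choose coordinates with $\|f_a\|_2=R|a|/\sqrt N$, so that every $a\in Q$ is an admissible input. Integrate the success probability over $Q$. For some value of the seed we obtain a $tn$-query circuit, with outputs $f_{a_y}$, such that
\begin{equation}\label{eq:success}
2^N(3/4)^t\le\sum_y\int_{Q\cap B(a_y,\eta\sqrt N)}|\psi_y(a)|^2\,da.
\end{equation}

Tile $\R^N$ by cubes $b+\eta Q$. Those that meet $B(a_y,\eta\sqrt N)$ lie in $B(a_y,3\eta\sqrt N)$, so there are at most $8^N$ of them. On $Q\cap(b+\eta Q)$ the weight in \eqref{eq:uncertainty} is at least $(\sin1)^{4N}\ge2^{-N}$. By Lemma~\ref{lem:uncertainty}, the right side of \eqref{eq:success} is at most $16^N(\pi\eta)^NT$. Hence
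\[
(3/4)^t\le(40\pi\eta)^N(800D/\eta)^{2tn(s+1)}\le2^{-N}(CD)^{4tns}.
\]
Taking logarithms gives $N\le Ctns\log(2D)$.
\end{proof}

The second bound on $T$ yields an entropy bound for arbitrary symmetric convex sets.

\begin{prop}\label{prop:packing}
Let $V$ have type $(s,D)$ and dimension $N\ge1$. Let $1\le p\le\infty$, and let $K\subseteq V$ be compact, convex and symmetric, with $\|f\|_p\le1$ on $K$. Suppose that an algorithm with $n\ge1$ queries has $L^p$ error $\epsilon\in(0,1/2]$ on $K$. If $M$ elements of $K$ have pairwise $L^p$ distances greater than $8\epsilon$, then
\[
\log M\le C\,ns\log(2ND/\epsilon).
\]
\end{prop}

\begin{proof}
We may assume that $M\ge2$ and that $K$ spans $V$. An Auerbach basis gives coordinates in which $N^{-2}Q\subseteq K\subseteq N^{-1}Q$. In particular $w^2\ge(1-1/(6N^2))^{2N}\ge2/3$ on $K$.

Write the given elements as $2b_1,\dots,2b_M$. For each seed, the sets of outcomes
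\[
\mathcal Y_i=\{y:\|h_y-f_{b_i}\|_p\le2\epsilon\}
\]
are disjoint. On every input $a\in b_i+\epsilon K\subseteq K$, the outcome lies in $\mathcal Y_i$ with probability at least $3/4$.

Put $\eta=\epsilon/(2N^3)$ and consider the probability density $(\pi\eta)^{-N}w((a-b_i)/\eta)^2$. Under this density, each coordinate of $a-b_i$ exceeds $\epsilon N^{-2}$ in modulus with probability at most $2\eta N^2/(\pi\epsilon)=1/(\pi N)$. Thus $b_i+\epsilon K$ has probability at least $1/2$. On average over the seed,
\[
\sum_{y\in\mathcal Y_i}\int|\psi_y(a)|^2w(a)^2w\Big(\frac{a-b_i}{\eta}\Big)^2da
\ge\frac34\cdot\frac23\cdot\frac12\,(\pi\eta)^N.
\]
Sum over $i$ and apply Lemma~\ref{lem:uncertainty} for each seed. This gives
\[
M\le4T\le4e\,(1600N^{9/2}D/\epsilon)^{2n(s+1)}.\qedhere
\]
\end{proof}

\subsection{Estimating Fourier Coefficients in Parallel}\label{parallel}

Gradient estimation is not suited to the sharp upper bound. The input need not be differentiable. Even when it is, differentiation amplifies the frequencies outside $\Lambda_\epsilon$. We work instead with the differences
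\[
\Delta_jg(\bx,t)=g(\bx)-g(x_1,\dots,x_{j-1},t,x_{j+1},\dots,x_d),
\]
regarded as functions on $[0,1]^{d+1}$. They satisfy
\begin{equation}\label{eq:influence}
\|\Delta_jg\|_2^2=2\sum_{\bk:\,k_j\ne0}g_{\bk}^2,\qquad
\langle\Delta_jg,\phi_{\bk}\rangle=g_{\bk}\quad\text{if }k_j\ne0.
\end{equation}
One query gives a noisy bit about each of many such differences.

\begin{lem}\label{lem:circuit}
Let $S\subseteq[d]$ and $\lambda>0$. One phase query to $g$ produces a uniformly random point $\bx\in[0,1]^d$ and signs $\zeta_j\in\{-1,1\}$, $j\in S$, with the following property. If $j\in S$ and $\varphi$ is a bounded measurable function that does not depend on the variables in $S\setminus\{j\}$, then
\[
\E[\zeta_j\varphi(\bx)]=\langle\sin(\lambda\Delta_jg),\varphi\rangle.
\]
\end{lem}

\begin{proof}
Draw $\bx$ and $\bx'$ independently and uniformly. For $\bz\in\{0,1\}^S$, let $\bx(\bz)$ be obtained from $\bx$ by replacing $x_i$ with $x_i'$ whenever $z_i=1$. Hadamard gates and one phase query prepare
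\[
2^{-|S|/2}\sum_{\bz}e^{\mathrm i\lambda g(\bx(\bz))}\ket{\bz}.
\]
Measure the Pauli observable $-Y$ on every qubit, and let $\zeta_j$ be the result for qubit $j$. In the state $(e^{\mathrm i\theta_0}\ket0+e^{\mathrm i\theta_1}\ket1)/\sqrt2$ this observable has mean $\sin(\theta_0-\theta_1)$. Therefore
\[
\E[\zeta_j\mid\bx,\bx']=2^{1-|S|}\sum_{\bz:\,z_j=0}\sin\big(\lambda\Delta_jg(\bx(\bz),x_j')\big).
\]
For each $\bz$ in this sum we have $\varphi(\bx)=\varphi(\bx(\bz))$, and $(\bx(\bz),x'_j)$ is uniform on $[0,1]^{d+1}$. Taking expectations proves the claim.
\end{proof}

It remains to remove the sine. We control $\Delta_jg$ only in $L^2$, so it may be large on a small set, and we cannot rely on a single value of $\lambda$. We use a geometric sequence of values and remove the noise separately at each scale.

\begin{prop}\label{prop:blocks}
Let $S\subseteq[d]$, $R\ge1$ and $\alpha,\beta,\nu\in(0,1)$. For each $j\in S$, let $\Gamma_j$ be a sign-symmetric set of at most $R$ frequencies, all satisfying $\supp\bk\cap S=\{j\}$. There is an algorithm that makes at most
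\[
CR\,\alpha^{-4}\log^6\frac{2R}{\alpha\beta\nu}
\]
phase queries to $g$ and returns functions $h_j\in\operatorname{span}\{\phi_{\bk}:\bk\in\Gamma_j\}$ for all $j\in S$. For each $j$ with $\|\Delta_jg\|_2\le2$, with probability at least $1-\nu$,
\[
\|h_j-P_{\Gamma_j}g\|_2\le\alpha\|\Delta_jg\|_2+\beta.
\]
\end{prop}

\begin{proof}
Choose the parameters
\begin{gather*}
\lambda_\ell=\frac{2^\ell\alpha}{4\sqrt R},\qquad
L=\Big\lceil\log_2\frac{2}{\beta\lambda_0}\Big\rceil,\qquad
\eta=\Big(\frac{\alpha}{2L}\Big)^2,\\
\theta=\Big(\frac{\beta\lambda_0}{8}\Big)^2,\qquad
M=\Big\lceil\frac{7R}{\eta^2}\log\frac{6RL}{\theta\nu}\Big\rceil.
\end{gather*}
For each $0\le\ell<L$, repeat the following experiment $M$ times independently. Run the circuit of Lemma~\ref{lem:circuit} twice with the same $\bx,\bx'$, once with $\lambda_\ell$ and once with $2\lambda_\ell$. If $\zeta_j$ and $\zeta_j'$ are the results, record $\bx$ and $\xi_j=\zeta_j-\zeta_j'/2$. This takes $2LM$ queries, which is within the stated bound. The same data are used for every $j$.

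Fix $j$ and write $\Delta=\Delta_jg$. Let $V$ be the span of the $\phi_{\bk}$ with $\bk\in\Gamma_j$, and let $P$ be the orthogonal projection of $L^2([0,1]^{d+1})$ onto $V$. By \eqref{eq:influence} we have $P\Delta=P_{\Gamma_j}g$. By \eqref{eq:christoffel}, the kernel $K(\bv,\bx)=\sum_{\bk\in\Gamma_j}\phi_{\bk}(\bv)\phi_{\bk}(\bx)$ satisfies $|K|\le R$ and $\|K(\bv,\cdot)\|_2^2\le R$. In particular $\|Pq\|_2\le\sqrt R\,\|q\|_1$ for all $q$.

(i) \emph{Decomposition into scales.} Let
\[
\chi(t)=\sin t-\tfrac12\sin2t=(1-\cos t)\sin t,
\]
and put $q_\ell=\chi(\lambda_\ell\Delta)$ and $G_\ell=Pq_\ell$. Since $|\chi(t)|\le\min\{2,t^2/2\}$,
\begin{equation}\label{eq:q}
\|q_\ell\|_\infty\le2,\qquad\|q_\ell\|_1\le\tfrac12\lambda_\ell^2\|\Delta\|_2^2.
\end{equation}
The sum $\sum_{\ell<L}q_\ell/\lambda_\ell$ telescopes to $\sin(\lambda_0\Delta)/\lambda_0-\sin(\lambda_L\Delta)/\lambda_L$. Using $|t-\sin t|\le t^2$ and $\|\Delta\|_2\le2$, we obtain
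\begin{equation}\label{eq:bias}
\Big\|P\Delta-\sum_{\ell<L}\frac{G_\ell}{\lambda_\ell}\Big\|_2
\le\sqrt R\,\lambda_0\|\Delta\|_2^2+\frac1{\lambda_L}
\le\frac\alpha2\|\Delta\|_2+\frac\beta2.
\end{equation}

(ii) \emph{Sampling error.} Let $A_\ell\in V$ be the average of $\xi_jK(\cdot,\bx)$ over the $M$ experiments at scale $\ell$. Lemma~\ref{lem:circuit} gives $\E A_\ell=G_\ell$. For fixed $\bv$, the summands have variance at most $9R/4$ and differ from their mean by at most $3R$. Bernstein's inequality gives
\[
\mathbb P\big(|A_\ell(\bv)-G_\ell(\bv)|>\eta\big)\le2e^{-M\eta^2/(7R)}.
\]
Consequently
\[
\E\int\big(|A_\ell-G_\ell|-\eta\big)_+\le6R\,e^{-M\eta^2/(7R)}\le\theta\nu/L.
\]
Define the closed, convex and symmetric set
\[
\mathcal N=\Big\{v\in V:\int(|v|-\eta)_+\le\theta\Big\}.
\]
By Markov's inequality, with probability at least $1-\nu$ we have $G_\ell\in A_\ell+\mathcal N$ for all $\ell<L$. We assume this from now on.

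(iii) \emph{Noise removal.} Let $\widetilde G_\ell$ be the element of $A_\ell+\mathcal N$ of least $L^2$ norm. By minimality, $\langle\widetilde G_\ell,G_\ell-\widetilde G_\ell\rangle\ge0$. Every $v\in\mathcal N$ satisfies $|\langle q_\ell,v\rangle|\le\eta\|q_\ell\|_1+\theta\|q_\ell\|_\infty$, and $G_\ell-\widetilde G_\ell$ is a difference of two elements of $\mathcal N$. With \eqref{eq:q} this yields
\[
\|G_\ell-\widetilde G_\ell\|_2^2
\le\langle G_\ell,G_\ell-\widetilde G_\ell\rangle
=\langle q_\ell,G_\ell-\widetilde G_\ell\rangle
\le\eta\lambda_\ell^2\|\Delta\|_2^2+4\theta.
\]
The algorithm returns $h_j=\sum_{\ell<L}\widetilde G_\ell/\lambda_\ell$. Then
\[
\Big\|h_j-\sum_{\ell<L}\frac{G_\ell}{\lambda_\ell}\Big\|_2
\le L\sqrt\eta\,\|\Delta\|_2+\frac{4\sqrt\theta}{\lambda_0}
=\frac\alpha2\|\Delta\|_2+\frac\beta2.
\]
Adding \eqref{eq:bias} finishes the proof.
\end{proof}

The cost in Proposition~\ref{prop:blocks} depends on the size of the largest block $\Gamma_j$ and not on the number of blocks. This is the source of the quantum saving.

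\subsection{Approximating Korobov Functions}\label{korobov}

\subsubsection{The Density Formula}
We can now prove the main theorem. Its constants do not depend on $d$, $r$ or the weights.

\begin{thm}\label{thm:main}
Let $d\ge1$, $r>1/2$ and $\epsilon,\delta\in(0,1)$. For all weights $\gamma_u\in[0,1]$ with $\gamma_\emptyset=1$,
\begin{align}
\nq\big(F_{r,\gamma},(1-\delta)\epsilon\big)&\ge\frac{c\,\delta\,\rho_\epsilon}{\log(2\omega_\epsilon/\epsilon)},\label{eq:lower}\\
\nq\big(F_{r,\gamma},(1+\delta)\epsilon\big)&\le C\,(1+\rho_\epsilon)\,\delta^{-2}\,\omega_\epsilon^6\,
\log^{10}\frac{2\omega_\epsilon N_\epsilon}{\delta\epsilon}.\label{eq:upper}
\end{align}
For fixed $\delta$ and in the cases listed in Remark~\ref{rem:order}, the factors other than the density are polylogarithmic in $N_\epsilon/\epsilon$.
\end{thm}

\begin{proof}
We drop the subscript $\epsilon$.

\emph{Lower bound.} Assume that $\rho>0$, and let $S$ attain the maximum in \eqref{eq:density}. Let $V$ be spanned by the $\phi_{\bk}$ with $\bk\in\Lambda\setminus\{\bm0\}$ and $\supp\bk\subseteq S$. It has dimension $\rho|S|$, and its $L^2$ ball of radius $\epsilon$ lies in $F_{r,\gamma}$. Each $\bk\in\Lambda$ has at most $\omega$ nonzero entries, each of modulus at most $\epsilon^{-1/r}\le\epsilon^{-2}$. With $\iota(\bx)=(\cos2\pi x_j,\sin2\pi x_j)_{j\in S}$, the space $V$ has type $(2|S|,\omega\epsilon^{-2})$. Proposition~\ref{prop:ball} gives \eqref{eq:lower}.

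\emph{Upper bound.} We split the cross into blocks and apply Proposition~\ref{prop:blocks} to successive residuals.

(i) \emph{Assigning frequencies to variables.} A nonempty set $S$ contains the supports of at most $\rho|S|$ elements of $\Lambda\setminus\{\bm0\}$. Each support has at most $\omega$ elements, so some $j\in S$ belongs to the supports of at most $\omega\rho$ of these frequencies. Start with $S=[d]$, assign those frequencies to $j$, delete $j$ from $S$, and repeat. Every $\bk\in\Lambda\setminus\{\bm0\}$ is thereby assigned to a variable $j(\bk)\in\supp\bk$ that depends only on $\supp\bk$. Each variable receives at most $R:=\max\{1,\omega\rho\}$ frequencies.

(ii) \emph{Isolating the assigned variable.} Form a random set $S$ by including each variable independently with probability $1/\omega$. For fixed $\bk\in\Lambda\setminus\{\bm0\}$, the event $\supp\bk\cap S=\{j(\bk)\}$ has probability at least $1/(e\omega)$. Put $H=\lceil e\omega\log(2N)\rceil$. By a union bound there are sets $S_1,\dots,S_H$ such that, for each $\bk$, this event holds for at least one of them. Let $\Gamma_{h,j}$ consist of the $\bk$ with $j(\bk)=j$ for which $S_h$ is the first such set. These blocks partition $\Lambda\setminus\{\bm0\}$. They have at most $R$ elements, and they are sign-symmetric because the block of $\bk$ depends only on its support.

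(iii) \emph{Iteration.} Put
\[
\alpha^2=\frac{\delta}{32H\omega},\qquad
\beta^2=\frac{\delta\epsilon^2}{16N},\qquad
I=\Big\lceil\log_2\frac5{\delta\epsilon^2}\Big\rceil,\qquad
\nu=\frac1{10IN}.
\]
Let $f\in F_{r,\gamma}$ and $f^{(0)}=0$. In round $i=0,\dots,I-1$, apply Proposition~\ref{prop:blocks} to $g^{(i)}=f-f^{(i)}$ once for each set $S_h$, with the blocks $\Gamma_{h,j}$. Add all outputs to $f^{(i)}$ to obtain $f^{(i+1)}$. A phase query to $g^{(i)}$ is a phase query to $f$ followed by a known diagonal unitary.

Write $e_i=\|P_{\Lambda\setminus\{\bm0\}}g^{(i)}\|_2^2$, so that $e_0\le1$. Outside $\Lambda$ the functions $g^{(i)}$ and $f$ have the same coefficients, and the squares of these coefficients sum to at most $\epsilon^2$. From \eqref{eq:order} and \eqref{eq:influence} we get
\[
\|\Delta_jg^{(i)}\|_2^2\le2(e_i+\epsilon^2),\qquad
\sum_{j=1}^d\|\Delta_jg^{(i)}\|_2^2\le2\omega(e_i+\epsilon^2).
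\]
If $e_i\le1$, the hypothesis $\|\Delta_jg^{(i)}\|_2\le2$ therefore holds. There are at most $N$ nonempty blocks, and their errors are orthogonal. With conditional probability at least $1-N\nu$,
\[
e_{i+1}\le2\alpha^2H\sum_j\|\Delta_jg^{(i)}\|_2^2+2N\beta^2
\le\frac\delta8(e_i+\epsilon^2)+\frac{\delta\epsilon^2}8
\le\frac{e_i}8+\frac{\delta\epsilon^2}4.
\]
In particular $e_{i+1}\le1$, and the argument continues. With probability at least $9/10$ all rounds succeed, and then $e_I\le8^{-I}+\frac27\delta\epsilon^2\le\delta\epsilon^2/2$.

(iv) \emph{The constant term.} On this event, the value of $g^{(I)}$ at a uniformly random point has variance at most $3\epsilon^2/2$. Average $\lceil C/\delta\rceil$ such values, read with sufficient precision. By Chebyshev's inequality, this estimates the mean of $g^{(I)}$ with squared error at most $\delta\epsilon^2/2$, with probability at least $9/10$. Add the estimate to $f^{(I)}$. With probability at least $4/5$, the final squared error is at most $(1+\delta)\epsilon^2$.

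To count the queries, let $\mathcal L=\log(2\omega N/(\delta\epsilon))$. We have $I\le C\mathcal L$, $H\le C\omega\mathcal L$, $R\le\omega(1+\rho)$ and $\alpha^{-4}\le C\delta^{-2}\omega^4\mathcal L^2$. The logarithm in Proposition~\ref{prop:blocks} is at most $C\mathcal L$. The total is at most $CIHR\alpha^{-4}\mathcal L^6$, which gives \eqref{eq:upper}.
\end{proof}

\subsubsection{Approximation Rates}
The \emph{exponent} of a quantity $n(\epsilon,d)$ is the infimum of all $p$ such that $\sup_dn(\epsilon,d)=\mathcal O(\epsilon^{-p})$ as $\epsilon\to0$. By Section~\ref{function-theory}, the classical exponent is that of $N_\epsilon$. This holds for randomized algorithms that use function values and for algorithms that use arbitrary linear measurements. Recall that $p_\gamma=\inf\{p>0:\sum_j\gamma_j^p<\infty\}$.

\begin{cor}\label{cor:rates}
Let $r>1/2$, and consider product weights of order $\kappa\in\{1,2,\dots,\infty\}$.
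\begin{enumerate}
\item[(i)] If $p_\gamma<\infty$, then $N_\epsilon$ has exponent $\max\{1/r,p_\gamma\}$, and $\nq(F_{r,\gamma},\epsilon)$ has exponent $\max\{1/r,(1-1/\kappa)p_\gamma\}$.
\item[(ii)] If $\kappa=\infty$, then $\nq(F_{r,\gamma},\epsilon)$ is bounded by a polynomial in $d$ and $1/\epsilon$ if and only if $p_\gamma<\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
We start with the upper bounds, assuming $p_\gamma<\infty$. For $p>1/r$ put $Z=2\sum_{m\ge1}m^{-rp}$. Then
\[
N_\epsilon\le\epsilon^{-p}\sum_{\bk}\sigma_{\bk}^p\le\epsilon^{-p}\prod_{j\ge1}(1+Z\gamma_j^p),
\]
and the product is finite if $p>p_\gamma$. Hence $\log N_\epsilon$ and, by Remark~\ref{rem:order}, $\omega_\epsilon$ are $\mathcal O(\log(1/\epsilon))$, uniformly in $d$.

The density is at most the maximum over $j$ of the number of $\bk\in\Lambda_\epsilon$ whose support has largest element $j$. For $\kappa=1$ this number is at most $Z\epsilon^{-p}$. Let $\kappa\ge2$, and write the support as $v\cup\{j\}$ with $v\subseteq[j-1]$ and $|v|\le\kappa-1$. Since $\gamma_j\le\gamma_i\le1$ for $i\in v$, we have $\gamma_v\gamma_j\le\gamma_v^{1/(1-1/\kappa)}$. Thus
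\[
\rho_\epsilon\le Z\epsilon^{-p}\prod_{i\ge1}\big(1+Z\gamma_i^{p/(1-1/\kappa)}\big).
\]
This product is finite if $p>(1-1/\kappa)p_\gamma$. Now \eqref{eq:upper} gives the upper bound on the quantum exponent.

For the lower bounds, first take $d=1$. Then $\rho_\epsilon=N_\epsilon-1\sim2(\gamma_1/\epsilon)^{1/r}$, so both exponents are at least $1/r$. Next let $0<p<p_\gamma$. There are infinitely many $m$ with $\gamma_m\ge m^{-1/p}$. Fix a positive integer $t\le\kappa$, and take $d=m$ and $\epsilon=m^{-t/p}/2$. Then $\Lambda_\epsilon$ contains every vector in $\{0,1\}^m$ with $t$ ones. So $N_\epsilon\ge\binom mt$ and $\rho_\epsilon\ge\binom mt/m$. Since $\omega_\epsilon\le m$, the bound \eqref{eq:lower} gives, for large $m$,
\begin{equation}\label{eq:mt}
\nq(F_{r,\gamma},\epsilon/2)\ge c_{t,p}\,m^{t-1}/\log m.
\end{equation}
The two exponents are therefore at least $p$ and $(1-1/t)p$. Letting $p\to p_\gamma$ and $t\to\kappa$ proves (i).

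If $\kappa=p_\gamma=\infty$, we may take $p=t$ for any $t$. Then $d=m$ and $1/\epsilon=2m$, so \eqref{eq:mt} rules out every polynomial bound. Together with (i), this proves (ii).
\end{proof}

\subsubsection{Zero Boundary Values}
We return to the space of \cite{AY}. At fixed accuracy, gradient estimation is enough to match the lower bound.

\begin{thm}\label{thm:X}
Let $\kappa\ge1$ be an integer and $4^{-\kappa-1}<\epsilon<4^{-\kappa}$. For $d\ge\kappa$,
\[
c_\epsilon d^{\kappa-1}\le\nq(X_d,\epsilon)\le C_\epsilon d^{\kappa-1}.
\]
The randomized classical complexity lies between $c_\epsilon d^\kappa$ and $C_\epsilon d^\kappa$, both for function values and for arbitrary linear measurements.
\end{thm}

\begin{proof}
Let $V$ be spanned by the $\Psi U_{\bk}$ for which $\bk\in\{0,1\}^d$ has $\kappa$ ones. It has dimension $\binom d\kappa$. With $\iota(\bx)=(\Psi(\bx),\cos\pi x_1,\dots,\cos\pi x_d)$ it has type $(d+1,\kappa+1)$. By \eqref{eq:Xd}, its $L^2$ ball of radius $4^{-\kappa}>\epsilon$ lies in $X_d$. Propositions~\ref{prop:ball} and~\ref{prop:classical} give the two lower bounds.

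For the upper bounds, fix $\epsilon'\in(4^{-\kappa-1},\epsilon)$ and let $\Lambda=\{\bk:\prod_j(k_j+1)^{-2}>\epsilon'\}$. Discarding the coefficients outside $\Lambda$ causes an error of at most $\epsilon'$. Each $\bk\in\Lambda$ has at most $\kappa$ nonzero entries, all bounded by $C_\epsilon$. Hence $|\Lambda|\le C_\epsilon d^\kappa$, and each variable lies in the supports of at most $C_\epsilon d^{\kappa-1}$ elements of $\Lambda$. Moreover $U_{\bk}$ and $\partial_jU_{\bk}$ are bounded by $C_\epsilon$ for $\bk\in\Lambda$.

Let $f\in X_d$ and $g=f/\Psi=\sum c_{\bk}U_{\bk}$. The $U_{\bk}$ are orthonormal for the probability measure $d\mu=\Psi^2d\bx$. Averaging $gU_{\bk}$ over $M$ independent points drawn from $\mu$ estimates $c_{\bk}$ with variance at most $C_\epsilon/M$. Taking $M=\lceil C_\epsilon d^\kappa\rceil$ gives the classical upper bound.

By \eqref{eq:Xd} and the Cauchy--Schwarz inequality, the sine series of $f$ converges in $C^1$, uniformly over $X_d$. So Proposition~\ref{prop:jordan} applies to the functions $g$. A phase query to $g$ is a phase query to $f$. The function $u_m(x)=U_m(\cos\pi x)$ satisfies
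\[
-\big(\sin^2(\pi x)\,u_m'\big)'=\pi^2m(m+2)\sin^2(\pi x)\,u_m.
\]
It follows that, for each $j$, the functions $\partial_jU_{\bk}$ are orthogonal in $L^2(\mu)$, with squared norms $\pi^2k_j(k_j+2)$. Since $\sum_jk_j(k_j+2)\le\prod_j(k_j+1)^2$, we obtain
\[
\sum_j\|\partial_jg\|_{L^2(\mu)}^2\le\pi^2,\qquad
c_{\bk}=\frac1{\pi^2k_j(k_j+2)}\int\partial_jg\,\partial_jU_{\bk}\,d\mu\quad\text{if }k_j\ne0.
\]
Draw $M$ independent points from $\mu$. Estimate each $c_{\bk}$ with $\bk\in\Lambda\setminus\{\bm0\}$ by the empirical version of this formula, using one $j\in\supp\bk$. Estimate $c_{\bm0}$ by the empirical mean of $g$. The variances sum to at most
\[
\frac1M+\frac{C_\epsilon d^{\kappa-1}}M\sum_j\|\partial_jg\|^2_{L^2(\mu)}\le\frac{C_\epsilon d^{\kappa-1}}M.
\]
For a suitable $M\le C_\epsilon d^{\kappa-1}$, the coefficients have Euclidean error at most $(\epsilon-\epsilon')/2$ with probability at least $0.9$. With probability at least $0.99$, all $M$ points lie in a fixed compact subset of $(0,1)^d$. There, two queries per point give the value and the gradient of $g$ with any prescribed accuracy and confidence. Thus $2M$ queries suffice.
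\end{proof}

\subsection{Other Function Spaces}\label{other}

Proposition~\ref{prop:packing} limits the quantum saving for classes with no Hilbert space structure. The next theorem applies, for example, to periodic H\"older, Besov and Korobov balls that satisfy its boundedness and Lipschitz assumptions.

\begin{thm}\label{thm:general}
Let $F\subseteq C(\R^d/\Z^d)$ be closed, convex, symmetric and translation invariant. Suppose that $\|f\|_\infty\le1$ and $|f(\bx)-f(\bx')|\le A\|\bx-\bx'\|_\infty$ for all $f\in F$, where $A\ge1$. Let $1\le p<\infty$ and $\epsilon\in(0,1/2]$. If a quantum algorithm with $n\ge1$ queries has $L^p$ error $\epsilon$ on $F$, then some classical algorithm has $L^p$ error $144\epsilon$ on $F$ and uses at most
\[
C\,n\,d^2\epsilon^{-p}\log(2Ad/\epsilon)
\]
function values at independent, uniformly random points.
\end{thm}

\begin{proof}
Let $J=\lceil(CAd/\epsilon)^2\rceil$. Let $V$ be the space of trigonometric polynomials of degree at most $J$ in each variable. It has dimension $(2J+1)^d$ and type $(2d,dJ)$. Convolution with the product Fej\'er kernel averages translates, so it maps $F$ into $K=F\cap V$. It changes each $f\in F$ by at most $\epsilon$ in the uniform norm.

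Take a maximal subset of $K$ with pairwise $L^p$ distances greater than $8\epsilon$. It is a $9\epsilon$-net for $F$. By Proposition~\ref{prop:packing}, its size $M$ satisfies $\log M\le Cnd^2\log(2Ad/\epsilon)$.

Draw $m=\lceil\epsilon^{-p}\log(8M)\rceil$ random points, and return the element $h$ of the net that minimizes the empirical mean of $|f-h|^p$. For the element closest to $f$, Markov's inequality shows that this mean is at most $8(9\epsilon)^p$ with probability at least $7/8$. Suppose that $\|f-h\|_p^p>16(9\epsilon)^p$. Since $|f-h|^p\le2^p$, the Chernoff bound shows that the empirical mean for $h$ is at most $8(9\epsilon)^p$ with probability at most $e^{-m\epsilon^p}\le1/(8M)$. So, with probability at least $3/4$, the output satisfies $\|f-h\|_p\le16^{1/p}\cdot9\epsilon\le144\epsilon$.
\end{proof}

\begin{cor}\label{cor:curse}
Let $F$ be the class of smooth functions on $[0,1]^d$ with $\|D^{\bk}f\|_\infty\le1$ for all $\bk\in\Z_{\ge0}^d$. Every quantum algorithm with $L^\infty$ error $1/16$ on $F$ makes at least $c\,2^{d/2}/d^2$ queries.
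\end{cor}

\begin{proof}
The constant functions $\pm1$ show that the number $n$ of queries is positive. As in \cite{NW}, let $V$ be the space of multilinear polynomials in $t_i=x_{2i-1}+x_{2i}\in[0,2]$, $i\le d/2$. It has dimension $N=2^{\lfloor d/2\rfloor}$ and type $(d,d)$. A nonzero first derivative of $f\in V$ has the form $(f|_{t_i=2}-f|_{t_i=0})/2$. It lies in $V$ and has uniform norm at most $\|f\|_\infty$. Hence the unit ball $K$ of $V$ in the uniform norm lies in $F$. By comparison of volumes, $K$ contains $2^N$ points with pairwise distances greater than $1/2$. Proposition~\ref{prop:packing} gives $N\le Cnd\log(32Nd)\le Cnd^2$.
\end{proof}

\section{Conclusion}\label{conclusion}

For product, bounded-order and geometrically decaying weights, quantum queries replace the cardinality of the hyperbolic cross by its density, up to logarithmic factors and a small change in the accuracy. The saving is large when the important frequencies are spread over many variables. It is small when a few variables support a large share of them, and adding qubits does not change this.

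Several questions remain open.

\begin{enumerate}
\item[(i)] \textbf{Logarithmic Factors:} We have not optimized the powers in \eqref{eq:upper}. Theorem~\ref{thm:X} suggests that most of them can be removed for smooth functions.

\item[(ii)] \textbf{Large Effective Order:} Theorem~\ref{thm:main} holds for all weights, but its two bounds differ by a power of $\omega_\epsilon$. We do not know the complexity when $\omega_\epsilon$ is much larger than every fixed power of $\log(N_\epsilon/\epsilon)$.

\item[(iii)] \textbf{Gate Complexity:} Our algorithm lists $N_\epsilon$ coefficients and subtracts the current approximation in every query. It therefore saves evaluations of $f$, and we make no claim about the total number of gates. It would be interesting to know the gate complexity when the output is a quantum state.

\item[(iv)] \textbf{Other Norms:} We do not have a formula for the complexity of $L^p$ approximation with $p\ne2$, or for the spaces $X^{2,p}([0,1]^d)$ with $p\ne2$. For the uniform norm, such a formula may have to combine the density with the gain from quantum search.
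\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BG} H.-J. Bungartz and M. Griebel, \emph{Sparse grids}, Acta Numer. 13 (2004), 147--269.

\bibitem{AY} J. Aftab and H. Yang, \emph{Approximating Korobov functions via quantum circuits}, arXiv:2404.14570.

\bibitem{NSW} E. Novak, I. H. Sloan and H. Wo\'zniakowski, \emph{Tractability of approximation for weighted Korobov spaces on classical and quantum computers}, Found. Comput. Math. 4 (2004), 121--156.

\bibitem{Nov} E. Novak, \emph{Optimal linear randomized methods for linear operators in Hilbert spaces}, J. Complexity 8 (1992), 22--36.

\bibitem{WW} G. W. Wasilkowski and H. Wo\'zniakowski, \emph{The power of standard information for multivariate approximation in the randomized setting}, Math. Comp. 76 (2007), 965--988.

\bibitem{Kr} D. Krieg, \emph{Optimal Monte Carlo methods for $L^2$-approximation}, Constr. Approx. 49 (2019), 385--403.

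\bibitem{DC} M. Dolbeault and A. Cohen, \emph{Optimal pointwise sampling for $L^2$ approximation}, J. Complexity 68 (2022), 101602.

\bibitem{NW} E. Novak and H. Wo\'zniakowski, \emph{Approximation of infinitely differentiable multivariate functions is intractable}, J. Complexity 25 (2009), 398--404.

\bibitem{Ku} R. J. Kunsch, \emph{Bernstein numbers and lower bounds for the Monte Carlo error}, in: Monte Carlo and Quasi-Monte Carlo Methods, Springer, 2016.

\bibitem{Yu} Z. Yu, Q. Chen, Y. Jiao, Y. Li, X. Lu, X. Wang and J. Z. Yang, \emph{Non-asymptotic approximation error bounds of parameterized quantum circuits}, arXiv:2310.07528.

\bibitem{TZS} J. Tang, J. Zhang and X. Sun, \emph{SAQNN: Spectral adaptive quantum neural network as a universal approximator}, arXiv:2602.09718.

\bibitem{H02} S. Heinrich, \emph{Quantum summation with an application to integration}, J. Complexity 18 (2002), 1--50.

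\bibitem{H04} S. Heinrich, \emph{Quantum approximation II. Sobolev embeddings}, J. Complexity 20 (2004), 27--45.

\bibitem{H26} S. Heinrich, \emph{Quantum approximation and integration in Sobolev spaces -- low smoothness}, arXiv:2611.31000.

\bibitem{KU} B. K\"a{\ss}emodel and T. Ullrich, \emph{Quantum integration in Besov spaces with mixed smoothness}, arXiv:2610.17204.

\bibitem{BV} E. Bernstein and U. Vazirani, \emph{Quantum complexity theory}, SIAM J. Comput. 26 (1997), 1411--1473.

\bibitem{Jor} S. P. Jordan, \emph{Fast quantum algorithm for numerical gradient estimation}, Phys. Rev. Lett. 95 (2005), 050501.

\bibitem{Mon} A. Montanaro, \emph{The quantum query complexity of learning multilinear polynomials}, arXiv:1105.3310.

\bibitem{CCH} J. Chen, A. M. Childs and S.-H. Hung, \emph{Quantum algorithm for multivariate polynomial interpolation}, arXiv:1701.03990.

\bibitem{SG} R. A. Servedio and S. J. Gortler, \emph{Equivalences and separations between quantum and classical learnability}, SIAM J. Comput. 33 (2004), 1067--1092.

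\bibitem{DL} D. L. Donoho and B. F. Logan, \emph{Signal recovery and the large sieve}, SIAM J. Appl. Math. 52 (1992), 577--591.

\bibitem{War} H. E. Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc. 133 (1968), 167--178.

\bibitem{PV} Y. Plan and R. Vershynin, \emph{Dimension reduction by random hyperplane tessellations}, Discrete Comput. Geom. 51 (2014), 438--461.

\bibitem{ZK} Y. Zhang and J. Kileel, \emph{Covering number of real algebraic varieties and beyond: improved bounds and applications}, arXiv:2311.05116.

\bibitem{AYZ} N. Alon, R. Yuster and U. Zwick, \emph{Color-coding}, J. ACM 42 (1995), 844--856.

\bibitem{HTFS} H.-Y. Huang, Y. Tong, D. Fang and Y. Su, \emph{Learning many-body Hamiltonians with Heisenberg-limited scaling}, Phys. Rev. Lett. 130 (2023), 200403.

\bibitem{Woz} H. Wo\'zniakowski, \emph{The quantum setting with randomized queries for continuous problems}, Quantum Inf. Process. 5 (2006), 83--130.

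\end{thebibliography}
\end{document}
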